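# On the long-run behavior of stochastic imitation dynamics: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zino, Como and Fagnani studied imitation in a fully mixed population playing a potential game with finitely many critical points and no pure evolutionarily stable strategy (ESS, meaning a strict local maximum of the potential). Their theorem states that, from an interior initial condition, the process avoids absorption for an exponentially long time and spends all but an exponentially small fraction of that time near the ESSs. We show that this statement is false in general, and give a short, self-contained proof of a corrected form. Under the original assumptions, with probability exponentially close to one, either the stated conclusion holds, or the process settles at an ESS of a restricted game that is not an ESS of the full game. The second alternative can be omitted if every Nash equilibrium on the boundary of the simplex is an ESS, or if there are two actions. The exponent of the fraction depends, necessarily, on the radius of the neighborhood. The proof rests on one drift inequality and a discrete minimum principle.

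## I. Introduction

In imitation dynamics, players revise their actions by copying the players they meet. In a finite population, an action that nobody plays is lost forever, so the population ends up playing a single action. For large populations this can take very long, and the question is where the process stays in the meantime.

The literature approaches this question in two ways. One studies the mean-field differential equation, for which the potential of the game is a Lyapunov function [2]–[4]. This equation approximates the process over bounded times [5], and yields long residence times near an attractor whose basin contains the initial condition [6]. The other uses large deviations [7] to show that quasi-stationary distributions concentrate on interior attractors [8], [9].

The closest work is that of Zino, Como and Fagnani [1]. Their Theorem 1 asserts exponentially long permanence near the evolutionarily stable strategies (ESS), even when the mean-field trajectory converges to an unstable equilibrium. Their argument combines Kurtz's theorem, the convergence theorem of [2], Chernoff bounds on runs of jumps, a comparison with the voter model, a separate treatment of stable manifolds, and an iteration over critical points. We know of no other proof.

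This paper gives a shorter proof, which needs neither the mean-field trajectories nor large deviations. Dynkin's formula for an exponential of the potential controls both permanence and concentration near an ESS. A minimum principle handles all other critical points at once, however degenerate they are. A logarithmic barrier handles the boundary, which the argument of [1] leaves out.

The theorem cannot be proved exactly as printed, because it is false in two respects. First, the process may be absorbed in polynomial time at a boundary Nash equilibrium that is not an ESS (Example 1). Second, the concentration exponent cannot be independent of the radius of the neighborhood (Example 2). We keep the assumptions of [1], let that exponent depend on the radius, and identify the only way in which the conclusion can then fail. The conclusion holds with no exception if all boundary Nash equilibria are ESSs, or if there are two actions.

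The tools have classical sources. Exponential drift bounds go back at least to Hajek [10]. Taking the logarithm of a solution and touching it with a test function is the method of Fleming [11] and Evans and Ishii [12]. Subexponential escape from unstable sets is a standard step in [7], [8], and a factorial estimate like ours near the boundary appears in [9, Proposition 4.5]. The barrier adapts the average Lyapunov functions of [13], [14]. Our contribution is to combine these into a direct proof, and to correct the statement.

Sections II and III describe the game and the dynamics. Section IV states three lemmas and proves the theorem. Section V shows that both corrections are needed, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Potential population games

Let $\mathcal A=\{1,\dots,m\}$, $m\ge2$, be the set of actions, and let $\mathcal X$ be the simplex of probability vectors on $\mathcal A$. We write $\mathcal X^\circ$ for the vectors with full support and $\partial\mathcal X$ for the others. The vertices $\delta^{(i)}$ are the *pure configurations*. For nonempty $\mathcal B\subseteq\mathcal A$, the face $\mathcal X_{\mathcal B}$ consists of the vectors supported in $\mathcal B$. With $n$ players, the state space is $\mathcal X^{(n)}=\mathcal X\cap n^{-1}\mathbb Z^m$. We use the norm $\|x\|=\frac12\sum_i|x_i|$, and open sets are relative to $\mathcal X$.

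Action $i$ earns a Lipschitz reward $r_i(x)$. The game has a *potential* $\Phi$, continuously differentiable up to the boundary, such that

$$\partial_{ij}\Phi=r_j-r_i,\qquad\text{where }\ \partial_{ij}:=\frac{\partial}{\partial x_j}-\frac{\partial}{\partial x_i}.$$

A point $x$ is *critical* if all actions in its support earn the same reward. It is a *Nash equilibrium* (NE) if, moreover, no action earns more. The set $\mathcal Z$ of critical points includes the pure configurations, as in [1, Example 4] and [2].

Let $\mathcal S_{\mathcal B}$ be the set of strict local maximizers of $\Phi$ on $\mathcal X_{\mathcal B}$. We call the points of $\mathcal S:=\mathcal S_{\mathcal A}$ the *ESSs*, and those of $\mathcal S_{\mathcal B}$ the ESSs of the game *restricted* to $\mathcal B$. This is the characterization of ESSs stated and used in [1], and we take it as the definition. A local maximizer on a face is critical. Hence, when $\mathcal Z$ is finite, every such maximizer is strict.

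## III. Stochastic imitation dynamics

Each player wakes up at rate $\lambda>0$ and samples a player uniformly. A player of $i$ who samples a player of $j$ switches to $j$ with probability $f_{ij}(x)$. The functions $f_{ij}:\mathcal X\to(0,1)$ are Lipschitz and satisfy

$$\operatorname{sgn}(f_{ij}-f_{ji})=\operatorname{sgn}(r_j-r_i).\tag{1}$$

Thus the Markov process $X(t)$ on $\mathcal X^{(n)}$ jumps from $x$ to $x^{ij}:=x+(\delta^{(j)}-\delta^{(i)})/n$ at rate $nq_{ij}(x)$, where $q_{ij}(x):=\lambda x_ix_jf_{ij}(x)$. It never leaves a face that it has entered. For some $\kappa\in(0,\lambda]$,

$$q_{ij}(x)\ge\kappa x_ix_j,\qquad\sum_{i\ne j}q_{ij}(x)\le\lambda.\tag{2}$$

The generator and the mean drift of a function $V$ are

$$\mathcal LV(x)=n\sum_{i\ne j}q_{ij}(x)\big(V(x^{ij})-V(x)\big),\qquad\dot V=\sum_{i\ne j}q_{ij}\,\partial_{ij}V,$$

where terms of rate zero are omitted. If $V$ is $C^1$ near a compact set $\mathcal K\subseteq\mathcal X$, then, uniformly over the possible jumps from $\mathcal K$,

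$$n\big(V(x^{ij})-V(x)\big)=\partial_{ij}V(x)+o(1)\qquad(n\to\infty).\tag{3}$$

Pairing the terms $ij$ and $ji$ and using (1), we obtain, as in [2],

$$\dot\Phi=\lambda\sum_{i<j}x_ix_j(f_{ij}-f_{ji})(r_j-r_i)\ge0,\quad\text{with equality exactly on }\mathcal Z.\tag{4}$$

The *absorption time* $\tau$ is the first time at which $X$ is pure. The next example shows that it can be short even when no pure configuration is an ESS.

**Example 1 (Fast absorption).** Take $m=3$, write $s=x_2+x_3$, and let

$$\Phi=x_2^2-2x_2x_3-s^3,\qquad r_1=6,\quad r_2=6+2x_2-2x_3-3s^2,\quad r_3=6-2x_2-3s^2.$$

All rewards lie in $[1,7)$. Choose the replicator rule $f_{ij}=r_j/7$ and $\lambda=7$, so that $q_{ij}=x_ix_jr_j$.

We have $r_3<r_1$ except at $\delta^{(1)}$. It follows that the critical points are the vertices, $(\frac13,\frac23,0)$ and $(0,\frac13,\frac23)$. Only $\delta^{(1)}$ and $(\frac13,\frac23,0)$ are NE. Since $\Phi(1-t,t,0)=t^2-t^3$, the vertex $\delta^{(1)}$ is not an ESS. So $\mathcal S=\{(\frac13,\frac23,0)\}$.

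Let $X(0)\to(\frac12,\frac1{20},\frac9{20})$. This point lies in the region $\Gamma=\{2x_2<x_3\}$, where $r_2<r_3<r_1$. Let $\nu$ be the first time at which $X$ is pure or outside $\Gamma$. At non-pure states in $\Gamma$,

$$\mathcal L(x_1-x_2)=2x_1x_2(r_1-r_2)+x_1x_3(r_1-r_3)+x_2x_3(r_3-r_2)\ge n^{-4}.$$

Indeed, $x_3\ge1/n$, one of $x_1,x_2$ is at least $1/n$, and each reward gap is at least $n^{-2}$. Dynkin's formula gives $\mathbb E\nu\le2n^4$.

Next let $Q=x_2/s$, with $Q(\delta^{(1)})=0$. If $x_2=0$, then $Q$ stays at zero. At the other states in $\Gamma$, the contributions of the jumps $2\to1$ and $3\to1$ cancel, and the remaining four jumps give

$$\mathcal LQ=\frac{x_2x_3}{s}\Big(1+\frac{x_1}{s+1/n}\Big)(r_2-r_3)\le0.$$

So $\mathbb E\,Q(X(\nu))\le Q(X(0))\to\frac1{10}$. If $X(\nu)$ is not pure, then $Q(X(\nu))\ge\frac13$. Two applications of Markov's inequality give

$$\liminf_{n\to\infty}\mathbb P[\tau\le n^5]\ge\tfrac7{10}.\tag{5}$$

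## IV. Long-run analysis

The game and the functions $f_{ij}$ are fixed, and $n\to\infty$. The assumptions of [1] are the following.

- **A1:** $X(0)$ has full support.
- **A2:** its nonzero entries exceed some $\varepsilon>0$ that does not depend on $n$.
- **A3:** the set $\mathcal Z$ of critical points is finite.
- **A4:** no pure configuration is an ESS.

An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-e^{-cn}$ for some $c>0$ and all large $n$.

The first lemma says that a function with positive drift rarely takes low values.

**Lemma 1.** *Let $V$ be $C^1$ near a compact set $\mathcal K\subseteq\mathcal X$, with $\dot V>0$ on $\mathcal K\cap\{V\le0\}$. There is a constant $C$ such that, for every small enough $\theta>0$ and all large $n$, the function $W=e^{-\theta nV}$ satisfies*

$$\mathbb E\Big[W(X(\nu))+\int_0^\nu W(X(t))\,dt\Big]\le W(X(0))+Cn\,\mathbb E\nu\tag{6}$$

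*whenever $X(0)\in\mathcal K$ and $\nu$ is a stopping time of finite mean that does not exceed the exit time from $\mathcal K$.*

The second lemma says that critical points other than ESSs cannot hold the process in the interior for an exponentially long time.

**Lemma 2.** *Assume A3. Let $\mathcal U\supseteq\mathcal S$ be open, and let $\sigma$ be the hitting time of $\mathcal U\cup\partial\mathcal X$. For every $\eta>0$ and all large $n$, we have $\mathbb E_x\sigma\le e^{\eta n}$ for every initial state $x$.*

The third lemma gives conditions under which $\mathcal U$ is reached first.

**Lemma 3.** *Assume A1–A3, and let $\mathcal U$ and $\sigma$ be as in Lemma 2. Suppose that $\mathcal U$ contains every NE in $\partial\mathcal X$, or that $m=2$ and A4 holds. Then $X(\sigma)\in\mathcal U$ w.o.p.*

Let $T_\gamma(t)$ be the fraction of $[0,t]$ that $X$ spends at distance less than $\gamma$ from $\mathcal S$.

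**Theorem 1.** *Assume A1–A4. There are $C_1,C_2>0$, and for every $\gamma>0$ there is $C_3>0$, such that w.o.p. either both*

*i) $\tau\ge e^{C_1n}$, and*

*ii) $T_\gamma(e^{C_2n})\ge1-e^{-C_3n}$,*

*or else*

*iii) $X$ spends at least a fraction $1-e^{-C_3n}$ of $[0,e^{C_2n}]$ at distance less than $\gamma$ from a point $\bar x\notin\mathcal S$ that is an ESS of a restricted game.*

*If every NE in $\partial\mathcal X$ is an ESS, or if $m=2$, then i) and ii) hold w.o.p.*

*Proof.* There are finitely many pairs $(\mathcal B,\bar x)$ with $\bar x\in\mathcal S_{\mathcal B}$, and all constants below are chosen to work for all of them. Put $\Delta=\Phi(\bar x)-\Phi$. Choose $R>0$, then $h>0$, then $\rho\in(0,R)$, so that for $x\in\mathcal X_{\mathcal B}$:

- $x\notin\mathcal Z$ and $\Delta(x)>0$ if $0<\|x-\bar x\|\le2R$;
- $\Delta(x)\ge3h$ if $R\le\|x-\bar x\|\le2R$;
- $\Delta(x)\le h$ if $\|x-\bar x\|<\rho$.

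Let $\mathcal K=\{x\in\mathcal X_{\mathcal B}:\|x-\bar x\|\le R\}$. By (4), Lemma 1 applies on $\mathcal K$ to $V=a-\Delta$, for every $a>0$. In Steps 1 and 2, the process starts at any state of $\mathcal X_{\mathcal B}$ at distance less than $\rho$ from $\bar x$.

*Step 1: permanence.* Take $a=h$, fix $\theta$ as in Lemma 1, and set

$$C_1=C_2=\theta h,\qquad T=e^{\theta hn}.$$

Let $\nu$ be the minimum of $T$ and the exit time from $\mathcal K$. We have $W\le1$ at the start, and $W\ge T^2$ upon exit. By (6), the probability of an exit by time $T$ is at most $(1+CnT)/T^2$. So $X$ stays in $\mathcal K$ throughout $[0,T]$ w.o.p.

*Step 2: concentration.* Given $\gamma$, take $a>0$ such that $\Delta\ge2a$ at all points of $\mathcal K$ at distance at least $\gamma$ from $\bar x$. Let $J$ be the time spent at these points before $\nu$. Apply Lemma 1 with this $a$ and some $\theta'\le\theta$. Now $W\le T$ at the start, and $W\ge e^{\theta'an}$ at these points. By (6),

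$$\mathbb EJ\le(1+Cn)\,Te^{-\theta'an}.$$

Hence $J\le Te^{-\theta'an/2}$ w.o.p.

*Step 3: arrival.* Let $\mathcal U_{\mathcal B}$ be the set of points of $\mathcal X_{\mathcal B}$ at distance less than $\rho$ from $\mathcal S_{\mathcal B}$. Begin with $\mathcal B=\mathcal A$, and wait until $X$ enters $\mathcal U_{\mathcal B}$ or loses an action of $\mathcal B$. If $X$ is then in $\mathcal U_{\mathcal B}$, stop. Otherwise replace $\mathcal B$ by the current support and repeat.

There are at most $m$ stages, since the procedure stops at once when $|\mathcal B|=1$. Lemma 2, applied to the restricted games, bounds the mean duration of each stage by $T^{1/4}$. So w.o.p. the procedure stops by time $T^{1/2}$, at distance less than $\rho$ from some $\bar x\in\mathcal S_{\mathcal B}$.

Apply Steps 1 and 2 from that moment, using the strong Markov property. W.o.p., $X$ stays in $\mathcal K$ for a further time $T$, and the fraction of $[0,T]$ spent at distance at least $\gamma$ from $\bar x$ is at most

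$$T^{-1/2}+e^{-\theta'an/2}\le e^{-C_3n}$$

for a suitable $C_3>0$. If $\bar x\notin\mathcal S$, this is iii). If $\bar x\in\mathcal S$, it gives ii). In that case A4 and the choice of $R$ ensure that $\mathcal K$ contains no pure configuration, so i) holds too.

Finally, under either additional hypothesis, Lemma 3 with $\mathcal U=\mathcal U_{\mathcal A}$ shows that the procedure stops at its first stage w.o.p. Then $\bar x\in\mathcal S$. ∎

**Remark 1.** Conclusions i) and ii) can fail with non-negligible probability only through a visit to the vicinity of a boundary NE that is not an ESS. To see this, apply Lemma 3 to the union of $\mathcal U_{\mathcal A}$ and any open neighborhood of those NE.

The theorem also covers, with no condition on the boundary, the first case of the proof in [1]. There $X(0)$ tends to an interior point whose mean-field trajectory converges to an ESS. That trajectory enters the open set $\mathcal U_{\mathcal A}\cap\mathcal X^\circ$ in finite time, and $X$ converges to it in probability, uniformly on bounded intervals [5]. So the procedure stops at its first stage, and i) and ii) hold, with probability tending to one.

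## V. Sharpness of the statement

Theorem 1 of [1] asserts i) and ii) under A1–A4 alone, with $C_3$ quantified before $\gamma$. Neither feature can be kept.

Example 1 satisfies A1–A4. By (5), both i) and ii) fail there with probability at least $\frac7{10}-o(1)$, for every $\gamma<\frac13$ and every choice of the constants. The argument of [1] breaks down in its Lemma 2, which treats all transitions as possible near an unstable critical point. This is no longer true once an action has disappeared.

Alternative iii) is also no larger than necessary. If $2\gamma$ is less than the minimal distance between critical points, then ii) and iii) are incompatible for large $n$. So iii) is exactly the event on which the conclusion fails, up to an exponentially small probability.

**Example 2 ($C_3$ must depend on $\gamma$).** Take the two-action game of [1, Example 4], for which $\mathcal S=\{(\frac34,\frac14)\}$. Fix any $C_2,C_3>0$, and let $\gamma<\frac18$. By (2), there is $p\in(0,1)$, independent of $n$ and $\gamma$, with two properties:

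- From any state, $X$ stays put for a time $1/n$ with probability at least $p$.
- From any state in the $\gamma$-neighborhood of $\mathcal S$, the next jump comes within time $1/n$ and raises $x_1$ with probability at least $p$.

At most $2\gamma n+1$ such jumps take $X$ out of the neighborhood. So each unit time interval, conditionally on the past, contains a stay of length $1/n$ outside it with probability at least $\beta=p^{2\gamma n+2}$. The number of such intervals in $[0,e^{C_2n}]$ dominates a binomial variable with parameters $\lfloor e^{C_2n}\rfloor$ and $\beta$. If $2\gamma\ln(1/p)<\min\{C_2,C_3\}$, Chebyshev's inequality gives, with probability tending to one,

$$1-T_\gamma(e^{C_2n})\ge\frac{\beta}{2n}>e^{-C_3n}.$$

## VI. Conclusion

For fully mixed populations satisfying A1–A4, the long-run behavior of imitation follows from a drift inequality and a minimum principle. The process settles near an ESS of a possibly restricted game. With overwhelming probability this is an ESS of the full game when all boundary NE are ESSs, or when there are two actions.

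Our bound on the arrival time is only subexponential. This is all the theorem needs, and we make no claim about the escape time of order $n\ln n$ stated in [1, Lemma 2]. The extension to non-complete networks, explored numerically in [1], is left open here.

## Appendix

### Proof of Lemma 1

By (3), uniformly on $\mathcal K$ and for $0<\theta\le1$,

$$\frac{\mathcal LW}{nW}=\sum_{i\ne j}q_{ij}\big(e^{-\theta\partial_{ij}V}-1\big)+o(1)=-\theta\dot V+O(\theta^2)+o(1).$$

On the compact set $\mathcal K\cap\{V\le0\}$, the drift $\dot V$ has a positive lower bound. So for small $\theta$ and large $n$ we have $\mathcal LW+W\le0$ there. On the rest of $\mathcal K$ we have $W\le1$, so $\mathcal LW+W\le Cn$. Dynkin's formula gives (6). ∎

### Proof of Lemma 2

Let $G=\mathcal X^{(n)}\setminus(\mathcal U\cup\partial\mathcal X)$ and $u(x)=\mathbb E_x\sigma$. This is finite, because the chain is finite and can reach $\partial\mathcal X$ from every state. Put

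$$M=\max u,\qquad v=1+M-u,\qquad w=\tfrac1n\ln v.$$

Then $\min v=1$, and $v$ equals its maximum $1+M$ outside $G$. On $G$ we have $\mathcal Lv=1$, and so

$$\sum_{i\ne j}q_{ij}(x)\Big(\frac{v(x^{ij})}{v(x)}-1\Big)\le\frac1n,\qquad x\in G.\tag{7}$$

*A modulus of continuity for $w$.* By (2) and (7), $v(x^{ij})\le b\,v(x)/(x_ix_j)$ for $x\in G$, where $b=(\lambda+1)/\kappa\ge1$. A step that starts outside $G$ cannot increase $v$.

Join two states $x,y$ by $k=n\|x-y\|\le n$ steps along which every coordinate is monotone. The steps that start in $G$ and change a given coordinate start from distinct positive values of that coordinate. The reciprocals of these values have product at most $n^k/k!\le(en/k)^k$. Therefore $v(y)\le b^k(en/k)^{mk}v(x)$, that is,

$$w(y)-w(x)\le\omega(\|y-x\|),\qquad\omega(d):=d\ln b+md\ln(e/d).\tag{8}$$

The function $\omega$ does not depend on $n$, and it is continuous on $[0,1]$ with $\omega(0)=0$.

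*A test function.* Fix $\eta>0$. No $z\in\mathcal Z\setminus\mathcal S$ is a local maximizer. So for each such $z$ we can pick $z'\in\mathcal X$ with $\Phi(z')>\Phi(z)$ and $\omega(\|z'-z\|)<\eta$. Define

$$V(x)=\eta\sum_{z\in\mathcal Z}\arctan\big(\alpha(\Phi(x)-\Phi(z))\big).$$

Every term increases with $\Phi$. Hence, for a large enough fixed $\alpha$, we have $V(z')-V(z)\ge\eta$ for all $z\in\mathcal Z\setminus\mathcal S$. Moreover, $\dot V$ is $\dot\Phi$ times a positive function, and $\max V-\min V\le\pi\eta|\mathcal Z|$.

*The minimum principle.* Let $x_n$ minimize $w-V$ on $\mathcal X^{(n)}$, so that

$$V(y)-V(x_n)\le w(y)-w(x_n)\qquad\text{for all }y\in\mathcal X^{(n)}.\tag{9}$$

We claim that $x_n\notin G$ for large $n$. Otherwise, along a subsequence, $x_n\in G$ and $x_n\to z\notin\mathcal U$. The inequality $\ln t\le t-1$, together with (9) and (7), gives $\mathcal LV(x_n)\le1/n$. By (3), $\dot V(z)\le0$, so $z\in\mathcal Z\setminus\mathcal S$ by (4). Now let $y$ tend to $z'$ in (9), and use (8):

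$$\eta\le V(z')-V(z)\le\omega(\|z'-z\|)<\eta.$$

This contradiction proves the claim.

Thus $w(x_n)=\frac1n\ln(1+M)$ for large $n$. Taking in (9) a state $y$ with $w(y)=0$, we get $\frac1n\ln(1+M)\le\pi\eta|\mathcal Z|$. Since $\eta$ is arbitrary, the lemma follows. ∎

### Proof of Lemma 3

We first construct a *barrier*. This is a $C^1$ function $V$ on $\mathcal X^\circ$ that tends to $-\infty$ at $\partial\mathcal X$ and satisfies $\dot V>0$ on $\mathcal O\cap\mathcal X^\circ$, for some open set $\mathcal O\supseteq\partial\mathcal X\setminus\mathcal U$. Note that

$$\dot x_j=x_jg_j(x),\qquad g_j:=\lambda\sum_{i\ne j}x_i(f_{ij}-f_{ji}).$$

*Two actions.* By A3 and A4, near each vertex the rare action earns strictly more than the common one. So $V=\ln(x_1x_2)$ is a barrier, because $\dot V=\lambda(x_2-x_1)(f_{21}-f_{12})$ is positive near both vertices.

*All boundary NE in $\mathcal U$.* A critical point $z\in\partial\mathcal X\setminus\mathcal U$ is not a NE. So some action $j$ earns more than all those in use, and $g_j(z)>0$ by (1). Hence $p\cdot g(z)>0$ for some vector $p\in[1,\infty)^m$.

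There are finitely many such points $z$. Using bump functions, choose a smooth map $p:\mathcal X\to[1,\infty)^m$ that is locally constant, with $p\cdot g>0$, on an open set $\mathcal O_1$ containing them all. Put

$$H=\sum_jp_j\ln\frac1{x_j}\ge\ln2,\qquad\text{so that}\qquad\dot H=\sum_j\dot p_j\ln\frac1{x_j}-p\cdot g.$$

Then $\dot H<0$ on $\mathcal O_1\cap\mathcal X^\circ$, and $\dot H\le C'H$ on $\mathcal X^\circ$ for some constant $C'$. The compact set $\partial\mathcal X\setminus(\mathcal U\cup\mathcal O_1)$ contains no critical point. By (4), it lies in the open set $\mathcal O_2=\{\alpha\dot\Phi>C'\}$ when $\alpha$ is large. Therefore $V=\alpha\Phi-\ln H$, whose drift is $\alpha\dot\Phi-\dot H/H$, is a barrier with $\mathcal O=\mathcal O_1\cup\mathcal O_2$.

*Use of the barrier.* The sets $\mathcal X\setminus(\mathcal U\cup\mathcal O)$ and $\{\min_ix_i\ge\varepsilon\}$ are compact subsets of $\mathcal X^\circ$. Add a constant to $V$ so that $V>0$ on both. Then Lemma 1 applies on the compact set

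$$\mathcal K=\{x\in\mathcal X^\circ\setminus\mathcal U:V(x)\ge-1\}.$$

We may assume $X(0)\notin\mathcal U$, so that $X(0)\in\mathcal K$ and $W(X(0))\le1$. Let $\nu\le\sigma$ be the exit time from $\mathcal K$. For large $n$, one jump from $\mathcal K$ cannot reach $\partial\mathcal X$. So either $X(\nu)\in\mathcal U$, in which case $\sigma=\nu$, or $W(X(\nu))>e^{\theta n}$. By (6) and Lemma 2,

$$\mathbb P[X(\sigma)\notin\mathcal U]\le e^{-\theta n}(1+Cn\,\mathbb E\sigma)\le e^{-\theta n/2}$$

for all large $n$. ∎

## References

[1] L. Zino, G. Como, and F. Fagnani, "On stochastic imitation dynamics in large-scale networks," arXiv:1803.02265, 2018.

[2] L. Zino, G. Como, and F. Fagnani, "On imitation dynamics in potential population games," arXiv:1709.04748, 2017.

[3] W. H. Sandholm, *Population Games and Evolutionary Dynamics*. MIT Press, 2010.

[4] G. Como, F. Fagnani, and L. Zino, "Imitation dynamics in population games on community networks," *IEEE Trans. Control Netw. Syst.*, vol. 8, pp. 65–76, 2021.

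[5] T. G. Kurtz, "Solutions of ordinary differential equations as limits of pure jump Markov processes," *J. Appl. Probab.*, vol. 7, pp. 49–58, 1970.

[6] M. Benaïm and J. W. Weibull, "Deterministic approximation of stochastic evolution in games," *Econometrica*, vol. 71, pp. 873–903, 2003.

[7] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.

[8] M. Faure and S. J. Schreiber, "Quasi-stationary distributions for randomly perturbed dynamical systems," *Ann. Appl. Probab.*, vol. 24, pp. 553–598, 2014.

[9] B. Marmet, "Quasi-stationary distributions for stochastic approximation algorithms with constant step size," arXiv:1303.7081, 2013.

[10] B. Hajek, "Hitting-time and occupation-time bounds implied by drift analysis with applications," *Adv. Appl. Probab.*, vol. 14, pp. 502–525, 1982.

[11] W. H. Fleming, "Exit probabilities and optimal stochastic control," *Appl. Math. Optim.*, vol. 4, pp. 329–346, 1978.

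[12] L. C. Evans and H. Ishii, "A PDE approach to some asymptotic problems concerning random differential equations with small noise intensities," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 2, pp. 1–20, 1985.

[13] J. Hofbauer, "A general cooperation theorem for hypercycles," *Monatsh. Math.*, vol. 91, pp. 233–240, 1981.

[14] B. M. Garay and J. Hofbauer, "Robust permanence for ecological differential equations, minimax, and discretizations," *SIAM J. Math. Anal.*, vol. 34, pp. 1007–1039, 2003.
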